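# Learning the Maximum of Few Modular Functions: Optimal Trade-offs and the Power of Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust objectives and XOS valuations are both maxima of a few simple set functions. This paper studies the time needed to learn the maximum of $l$ nonnegative modular functions on $n$ elements, within a factor $\alpha$ and under an arbitrary distribution. Balcan, Constantin, Iwata and Wang gave an $n^{O(\log l/\log\alpha)}$ time algorithm in 2012. Polynomially many examples suffice, and it has remained open whether polynomial time does too. We show that their trade-off is optimal for statistical query algorithms whenever $\alpha\ge2$ and $l\le\mathrm{poly}(n)$. Under exponential hardness of LWE, it is optimal for all algorithms up to a $(\log\log n)^2$ factor in the exponent. For $\alpha=1+\gamma$, we improve the exponent from $\log l/\gamma$ to $\log l/\sqrt\gamma$, and give a nearly matching statistical query lower bound. Finally, we show that value queries remove the barrier: they allow a factor $O(\log l)$ in polynomial time, even for maxima of submodular functions with bounded curvature.

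## 1 Introduction

Many set functions in machine learning and economics exhibit diminishing returns. Let $V=\{1,\dots,n\}$, and for $f:2^V\to\mathbb R$ write $f(j|X)=f(X\cup j)-f(X)$ for the *gain* of $j$. The function is *monotone* if all gains are nonnegative. It is *submodular* if the gain of an element outside $X$ never increases as $X$ grows, and *modular* if $f(X)=\sum_{j\in X}f(j)$.

When several such functions are plausible, one often works with their maximum. Iyer [13] studied the minimization of this robust objective. The key idea there is to replace the objective by a surrogate. Each function is replaced by a modular approximation, which may be recomputed as the current set changes, and the maximum is replaced by a sum of powers. Our algorithms use similar surrogates, and follow [13] in handling curvature by modular approximation. We study a different question, in which the functions are unknown:

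$$\text{Robust-Learn:}\quad\text{learn } F(X)=\max_{i=1:l}f_i(X)\ \text{ from examples } (X,F(X)),\ X\sim\mathcal D. \tag{1}$$

We use the PMAC model of Balcan and Harvey [4]. A learner achieves *factor $\alpha$* if, for every $F$ and $\mathcal D$, it outputs with probability at least $1-\delta$ an explicit function $\hat F$ satisfying

$$\Pr_{X\sim\mathcal D}\big[\hat F(X)\le F(X)\le\alpha\hat F(X)\big]\ge1-\epsilon. \tag{2}$$

The form of $\hat F$ is unrestricted, and running times include one evaluation of it. Our main case is that of nonnegative modular $f_i$, where $F$ is known as an *XOS function with $l$ clauses*.

### 1.1 Motivating Applications

**Valuations with Few Alternatives:** A buyer who can put a bundle to one of $l$ uses, each valued additively, has an XOS valuation with $l$ clauses. Predicting this valuation from past bundles is Robust-Learn [3]. Asking the buyer to appraise a chosen bundle is a value query.

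**Robust Co-operative Models:** The models of [13] charge a cut or a matching its worst cost over several clusterings of the data. If only the worst cost is recorded, then estimating the objective is again Robust-Learn. The difficulty is that an example does not reveal which function attained the maximum.

### 1.2 Related Work

**Learning Set Functions:** For unrestricted $l$, the best factor achievable for XOS functions with polynomially many examples is $\tilde\Theta(\sqrt n)$ [3]. The lower bound uses superpolynomially many clauses. For polynomial $l$, Balcan, Constantin, Iwata and Wang [3] observe that only computation can be an obstacle, and they use a sum of powers to achieve factor $O(l^\eta)$ in time $n^{O(1/\eta)}$. With value queries, they approximate $F$ on every set within $O(l)$. Theirs is the closest work to ours, and we know of no later improvement or matching lower bound. Curvature was brought into learning by Iyer, Jegelka and Bilmes [14].

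**Hardness of Learning:** Lattice problems imply hardness of learning intersections of halfspaces [17, 22]. Vardi [24] recently derived quasi-polynomial lower bounds for juntas and decision trees from LWE, with consequences for DNFs. A DNF of width $k$ can be written as a maximum of modular functions, but its two labels are then separated only by a ratio $k/(k-1)$. This route therefore says nothing about constant factors.

**Distributed PCPs:** The basic gadget in our lower bounds is the Merlin–Arthur protocol for inner product of Aaronson and Wigderson [1]. Abboud, Rubinstein and Williams [2] used it for fine-grained hardness of approximation. Rubinstein [20] sharpened it with algebraic geometry codes, and Chen [8] obtained tight bounds for maximum inner product search. We use the protocol to define a target function, with one clause for each message of Merlin.

### 1.3 Our Contributions

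We begin with hardness. Theorem 4 shows that the exponent of [3] is optimal in the statistical query (SQ) model for $\alpha\ge2$. Theorem 5 gives nearly the same bound for all algorithms under LWE.

We then give two algorithms. The first replaces powers by Chebyshev polynomials, which is the better surrogate when $\alpha$ is near one (Theorem 7). The second uses value queries to linearize $F$ repeatedly along a random path. It improves the polynomial-time factor from $l^\eta$ to $O(\log l)$ (Theorem 8). Tables 1 and 2 summarize the results.

| Factor | Algorithm of [3] | Theorem 7 | SQ lower bound |
|---|---|---|---|
| $\alpha\ge2$ | $\frac{\log l}{\log\alpha}$ | $\frac{\log l}{\log\alpha}$ | $\frac{\log l}{\log\alpha}$ |
| $1+\gamma\le2$ | $\frac{\log l}{\gamma}$ | $\frac{\log l}{\sqrt\gamma}$ | $\frac{\log l}{\sqrt\gamma\,\log(2/\gamma)}$ |

*Table 1: The exponent of $n$, up to constant factors, for modular $f_i$ in the range of Theorem 4.*

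| Access | Factor achieved in polynomial time | Factor ruled out |
|---|---|---|
| Statistical queries | $n^\eta$ for any fixed $\eta>0$ | $n^{o(1)}$, unconditionally |
| Examples | $n^\eta$ for any fixed $\eta>0$ [3] | $n^{o(1/\log\log n)}$, under exponential LWE |
| Examples and value queries | $O(\log n)$ | none proved here |

*Table 2: The case of $l=n$ modular functions.*

## 2 Main Ideas and Techniques

This section collects the tools used later. Throughout, $l\ge2$ and each $f_i$ is monotone and submodular, with $f_i(\emptyset)=0$ and integer values at most $2^b$. The learner knows $l$, $b$ and the curvature bound below.

**Curvature and Modular Surrogates:** The functions have curvature at most $\kappa<1$ if $f_i(j|X)\ge\mu f_i(j)$ for all $j\notin X$, where $\mu=1-\kappa$. The modular case is $\kappa=0$. Define $w_i(X)=\sum_{j\in X}f_i(j)$ and $W=\max_i w_i$. Summing gains gives

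$$\mu w_i\le f_i\le w_i,\qquad \mu W\le F\le W. \tag{3}$$

We identify a modular function with its weight vector.

**From Thresholds to Values:** Fix $t>0$ and $\beta>1$. Call $X$ *low* if $F(X)\le t$ and *high* if $F(X)\ge\beta t$. A *$(t,\beta)$-separator* is a classifier that is charged an error only when it accepts a low set or rejects a high one.

**Lemma 1.** *Let $\rho>1$, $J=\lfloor\log_\rho2^b\rfloor$ and $t_k=\rho^k/\beta$. Given $(t_k,\beta)$-separators of error at most $\epsilon/(J+1)$ for $k=0,\dots,J$, one obtains $\hat F$ satisfying (2) with $\alpha=\rho\beta$.*

**Proof:** Let $\hat F(X)$ be the largest $t_k$ whose separator accepts $X$, or $0$ if there is none. With probability at least $1-\epsilon$, no separator errs on $X$, and then $\hat F(X)\le F(X)$. If $F(X)\ge1$, the separator with $k=\lfloor\log_\rho F(X)\rfloor$ accepts, so $F(X)<\rho\beta t_k\le\rho\beta\hat F(X)$. $\square$

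We use two facts from [7]. First, in a class of VC dimension $v$, with probability $1-\delta$ every classifier that makes no error on $O((v\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ examples has error at most $\epsilon$. Second, unions of $R\ge2$ halfspaces in $\mathbb R^n$ have VC dimension $O(nR\log R)$.

**Statistical Queries:** An SQ learner [15] submits functions $\phi$ with values in $[-1,1]$, and receives $\mathbb E\,\phi(X,F(X))$ up to an adversarial error $\tau\le1$. If it makes $Q$ queries, we call $Q/\tau^2$ its *cost*. Halfspaces over $\{0,1\}^N$ are SQ learnable under every distribution, with time and cost $\mathrm{poly}(N,1/\epsilon,1/\delta)$ [5, 9].

**Learning with Errors:** Fix primes $p=p(d)$ with $d\le p\le d^{C_0}$, and noise distributions on $\mathbb F_p$ with $\Pr[|e|\ge p/8]\le2^{-d}$. The LWE problem [19] is to distinguish samples $(a,\langle a,s\rangle+e)$ from uniform samples. Here the secret $s\in\mathbb F_p^d$ is uniform and shared by all samples, while the uniform vector $a\in\mathbb F_p^d$ and the noise $e$ are fresh.

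For $\Gamma(d)\le2^{d/2}$, we say LWE is *$\Gamma$-hard* if, for all large $d$, no randomized circuit of size $\Gamma(d)$ has advantage $1/4$. A standard choice is $p\approx d^2$ with Gaussian noise of standard deviation $\sqrt d$. The best known algorithms for it take time $2^{\Omega(d)}$.

**Multiplicative Codes:** For a linear code $\mathcal C\subseteq\mathbb F_q^m$ of dimension $h$, let $\mathcal C^2$ be the span of the coordinatewise products of pairs of codewords. Call $\mathcal C$ *multiplicative* if $m>4h$ and every nonzero word of $\mathcal C^2$ has fewer than $4h$ zeros. A word of $\mathcal C^2$ is then determined by any $4h$ coordinates, so $|\mathcal C^2|\le q^{4h}$.

Reed–Solomon codes with $m=q>4h$ are multiplicative. For a tight exponent we also need fields whose size does not grow with $h$. The following construction is standard.

**Lemma 2.** *For every prime $p\ge11$ and every $h\ge1$, there is a multiplicative code over $\mathbb F_{p^2}$ of dimension $h$ and length $m=(p-1)h/2$.*

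**Proof:** For a prime $N\ne p$, the modular curve $X_0(N)$ has genus at most $(N+1)/12$ and at least $(p-1)(N+1)/12$ points over $\mathbb F_{p^2}$ [12, 23]. The interval $(x/2,x]$ contains two primes for every $x\ge11$ [18], so we can take $6h<N<12h$. The curve then has genus at most $h$ and more than $m$ rational points.

Fix one such point $P$. By Riemann–Roch, the functions with a pole of order at most $2h-1$ at $P$, and no other pole, form a space of dimension at least $h$. Evaluate an $h$-dimensional subspace at $m$ other rational points. A nonzero function in the subspace has at most $2h-1$ zeros, so evaluation is injective. A nonzero linear combination of pairwise products has at most $4h-2$ zeros. $\square$

## 3 Algorithms and Hardness Results

We give the lower bounds first and the two algorithms afterwards. The lower bounds use modular $f_i$ and $\epsilon=\delta=1/10$, so they hold for every curvature bound. An instance can always be enlarged by adding elements of weight zero and repeating clauses.

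### 3.1 Hardness of Robust-Learn

We hide an inner product in a maximum of few modular functions. The examples take exactly two values, so knowing $F(X)$ exactly gives the learner just one bit.

**Lemma 3.** *Let $\mathcal C\subseteq\mathbb F_q^m$ be multiplicative of dimension $h$, let $H\subseteq\mathbb F_q\setminus\{0\}$, and let $r,k\ge1$ be integers. For each row of the table below, there are a map $a\mapsto X(a)$ on $\mathbb F_q^d$ and XOS functions $(F_s)_{s\in\mathbb F_q^d}$ with integer weights such that*

$$F_s(X(a))=\begin{cases}v_1&\text{if }\langle a,s\rangle\in H,\\ v_0&\text{otherwise.}\end{cases}$$

*The map does not depend on $s$. Row (b) assumes $m\ge8h$.*

| | $d$ | Elements | Clauses, at most | $v_1$ | $v_0$ |
|---|---|---|---|---|---|
| (a) | $hr$ | $mq^r$ | $q^{4h}$ | $m^2$ | $4hm$ |
| (b) | $hkr$ | $mk^2q^{2r}$ | $(k+1)^{qm}$ | $2mk^4$ | $2mk^4-mk^2$ |

**Proof:** Permute the coordinates so that the first $h$ form an information set of $\mathcal C$. View $a\in\mathbb F_q^{hr}$ as an $h\times r$ matrix, and extend each column to a codeword. Call the resulting rows $\bar a(1),\dots,\bar a(m)\in\mathbb F_q^r$, and do the same for $s$. Put $\sigma(z)=\sum_{x\le h}z(x)$. The word $z_{a,s}(x)=\langle\bar a(x),\bar s(x)\rangle$ then satisfies

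$$z_{a,s}\in\mathcal C^2,\qquad\sigma(z_{a,s})=\langle a,s\rangle. \tag{4}$$

Call $z\in\mathcal C^2$ *accepting* if $\sigma(z)\in H$. The zero word is not accepting.

*Row (a).* The ground set is $[m]\times\mathbb F_q^r$, and $X(a)=\{(x,\bar a(x)):x\in[m]\}$. For each accepting $z$, include the clause

$$w_z(x,v)=m\cdot\mathbf 1[\langle v,\bar s(x)\rangle=z(x)].$$

Include one more clause, which gives every element weight $4h$. There are at most $q^{4h}$ clauses in all.

The extra clause has value $4hm<m^2$ on $X(a)$. The value $w_z(X(a))$ is $m$ times the number of positions where $z$ and $z_{a,s}$ agree. If $\langle a,s\rangle\in H$, then $z_{a,s}$ is accepting, and its clause attains the largest possible value $m^2$. Otherwise every accepting word differs from $z_{a,s}$, so it agrees with $z_{a,s}$ in fewer than $4h$ positions. The extra clause then attains the maximum.

*Row (b).* Split $a$ and $s$ into $k$ blocks $a^u,s^u\in\mathbb F_q^{hr}$, and let $z^u=z_{a^u,s^u}$. By (4), the word $z^*=\sum_u z^u$ lies in $\mathcal C^2$ and has $\sigma(z^*)=\langle a,s\rangle$. The ground set is $[m]\times[k]^2\times\mathbb F_q^r\times\mathbb F_q^r$, and

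$$X(a)=\{(x,u,u',\bar a^u(x),\bar a^{u'}(x)):x\in[m],\ u,u'\in[k]\}.$$

A *histogram* is a vector of nonnegative integers indexed by $\mathbb F_q$, with sum $k$. A tuple $\theta=(\theta_1,\dots,\theta_m)$ of histograms determines the word $x\mapsto\sum_{\xi\in\mathbb F_q}\theta_x(\xi)\,\xi$. Write $\mathbf e_\xi$ for the real unit vector at $\xi$. For each tuple whose word is accepting, include the clause

$$w_\theta(x,u,u',v,v')=2k^2-(k\mathbf e_\xi-\theta_x)^\top(k\mathbf e_{\xi'}-\theta_x),$$

where $\xi=\langle v,\bar s^u(x)\rangle$ and $\xi'=\langle v',\bar s^{u'}(x)\rangle$. Both vectors in the product have squared norm at most $2k^2$, so the weights are nonnegative. Include one more clause of constant weight $2k^2-1$, which has value $v_0$ on $X(a)$. There are fewer than $(k+1)^{qm}$ tuples, which gives the bound on the number of clauses.

The tuple $\theta^*_x=\sum_u\mathbf e_{z^u(x)}$ determines $z^*$. Summing over $x$, $u$ and $u'$ gives

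$$w_\theta(X(a))=2mk^4-k^2\sum_{x=1}^m\|\theta_x^*-\theta_x\|^2.$$

If $z^*$ is accepting, the clause of $\theta^*$ attains $v_1$. Otherwise every accepting word differs from $z^*$ in more than $m-4h\ge m/2$ positions. At each such position, $\theta_x$ and $\theta^*_x$ are distinct integer vectors with equal sums, so their squared distance is at least $2$. Hence $w_\theta(X(a))\le v_0$. $\square$

Row (a) gives large ratios $v_1/v_0$. Row (b) hides a longer inner product when a ratio near one is enough. Its test by a quadratic polynomial is in the spirit of [17, 22].

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Suppose $\alpha>1$ and $\max\{\alpha,2/(\alpha-1)\}^C\le l\le n$. Then every SQ learner with factor $\alpha$ for XOS functions with $l$ clauses has cost at least*

$$n^{c\log l/\log\alpha}\quad\text{if }\alpha\ge2,\qquad\qquad n^{c\log l/(\sqrt\gamma\log(2/\gamma))}\quad\text{if }\alpha=1+\gamma\le2.$$

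**Proof:** We first bound the cost for any instance of Lemma 3 with $q$ odd and $v_1>\alpha v_0$, by the orthogonality argument of [6, 21].

Let $a$ be uniform. Take $|H|=(q-1)/2$, and put $\pi=|H|/q\in[1/3,1/2]$. Choose one nonzero secret $s$ on each line through the origin, which gives at least $q^{d-1}$ secrets. The corresponding variables $\langle a,s\rangle$ are uniform and pairwise independent. Hence the functions $g_s(a)=\mathbf 1[\langle a,s\rangle\in H]-\pi$ are orthogonal, with $\mathbb E g_s^2\le1/4$. By Bessel's inequality, every real function $\psi$ satisfies

$$\sum_s(\mathbb E\,g_s\psi)^2\le\tfrac14\,\mathbb E\psi^2. \tag{5}$$

The true answer to a query $\phi$ is

$$\mathbb E\big[\pi\phi(X(a),v_1)+(1-\pi)\phi(X(a),v_0)\big]+\mathbb E\,g_s\psi,$$

where $\psi(a)=\phi(X(a),v_1)-\phi(X(a),v_0)$. Fix the learner's coins, and answer every query with the first term, which does not depend on $s$. By (5), all these answers are valid except for at most $Q/\tau^2$ secrets.

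Let $\hat F$ be the resulting output, and now put $\psi(a)=\mathbf 1[\hat F(X(a))>v_0]$. Suppose (2) holds for $F_s$. Since $v_1>\alpha v_0$, the function $\psi$ agrees with $\mathbf 1[\langle a,s\rangle\in H]$ with probability at least $9/10$. Thus

$$\mathbb E\,g_s\psi\ge\pi(1-\pi)-\tfrac23\cdot\tfrac1{10}>\tfrac17.$$

By (5), this happens for at most $12$ secrets. Averaging over secrets and coins gives

$$Q/\tau^2\ge0.9\,q^{d-1}-12. \tag{6}$$

It remains to choose the parameters. Note that $n\ge2^C$ is large.

*Case $\alpha\ge2$.* Choose a prime $p\in(8\alpha+1,16\alpha+2]$, so that $q=p^2\le\alpha^{11}$. Let $h=\lfloor\ln l/(4\ln q)\rfloor$. For large $C$ we have $h\ge1$, and hence $h=\Omega(\log l/\log\alpha)$. Use row (a) with the code of Lemma 2. There are at most $l$ clauses, and $v_1/v_0=(p-1)/8>\alpha$.

Both $m$ and $q$ are at most $q^h\le n^{1/4}$. The largest $r$ with $mq^r\le n$ therefore satisfies $q^r>\sqrt n$ and $r\ge3$. So $q^{d-1}\ge q^{2hr/3}\ge n^{h/3}$, and (6) gives the claim.

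*Case $\gamma\le1/2$.* Take $p=17$ and $q=289$, so that $m=8h$. Set

$$k=\lfloor(2\gamma)^{-1/2}\rfloor,\qquad h=\Big\lfloor\frac{\ln l}{8q\ln(k+1)}\Big\rfloor.$$

Since $k+1\le2/\gamma$, we have $h\ge1$ for large $C$. Row (b) has at most $l$ clauses, and $v_1/v_0=1+1/(2k^2-1)>1+\gamma$.

Moreover $mk^2q^2\le(k+1)^{qm/2}\le\sqrt n$. The largest $r$ with $mk^2q^{2r}\le n$ therefore satisfies $q^{2r}>\sqrt n$ and $r\ge3$. So $q^{d-1}\ge n^{hk/6}$, where $hk=\Omega(\log l/(\sqrt\gamma\log(2/\gamma)))$.

The remaining range $1/2<\gamma\le1$ follows from the case $\alpha=2$. $\square$

Because the map $a\mapsto X(a)$ does not involve the secret, the same instances give a reduction from LWE.

**Theorem 5.** *Suppose LWE is $\Gamma$-hard, and write $\Lambda=\ln\ln n$. There are constants $c,C>0$ such that the following holds for large $n$. If $\alpha\ge2$ and $(\alpha\ln n)^C\le l\le n$, then learning XOS functions with $l$ clauses from examples, with factor $\alpha$, takes time at least*

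$$\Gamma(d)^c/n^C,\qquad\text{where}\quad d=\Big\lfloor\frac{c\,\ln n\,\ln l}{\Lambda(\Lambda+\ln\alpha)}\Big\rfloor.$$

**Proof:** We have $d\to\infty$ and $d\le\ln^2n$, so $\ln p\le2C_0\Lambda$. Let $q=p^\nu$ be the least power of $p$ exceeding $4\alpha\ln n$. Then $\ln q=O(\Lambda+\ln\alpha)$. For large $C$, the integer $h=\lfloor\ln l/(4\ln q)\rfloor$ lies in $[1,\ln n]$.

Use row (a) with the Reed–Solomon code of length $q$ and dimension $h$. There are at most $l$ clauses, and $v_1/v_0=q/(4h)>\alpha$. As $q\le n^{1/4}$, the largest $r$ with $q^{r+1}\le n$ has $q^r>\sqrt n$. For small $c$ it follows that

$$\nu hr\ge\frac{\ln n\,\ln l}{16\ln p\,\ln q}\ge d.$$

Pad $a,s\in\mathbb F_p^d$ with zeros and regard them as vectors $a',s'\in\mathbb F_q^{hr}$. Use a basis of $\mathbb F_q$ over $\mathbb F_p$ for $a$, and its trace-dual basis for $s$. Then $\langle a,s\rangle=\mathrm{Tr}\langle a',s'\rangle$. Let $H=\mathrm{Tr}^{-1}\{1,\dots,(p-1)/2\}$.

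Convert a sample $(a,y)$ as follows, in time $n^{O(1)}$:

- If $y\in[p/8,3p/8]$, output $(X(a'),v_1)$.
- If $y\in[5p/8,7p/8]$, output $(X(a'),v_0)$.
- Otherwise, discard the sample.

Suppose a learner runs in time $T$. We may assume $n\le T\le2^{d/2}$: a smaller $T$ can be raised to $n$, and the claim is trivial once $T$ or $n$ exceeds $2^{d/2}$. Draw $6(T+1)$ samples. Unless $s=0$, each $y$ is uniform and is kept with probability at least $1/3$. So at least $T+1$ samples are kept with probability $1-o(1)$.

Run the learner, cut off at time $T$, on the first $T$ kept samples. Predict the label of the next one to be $v_1$ exactly when $\hat F>v_0$, and accept if the prediction is right.

For uniform samples, the two intervals contain equally many residues. The label is then a fair coin independent of the prediction, and we accept with probability at most $1/2+o(1)$.

For LWE samples, condition each noise term on $|e|<p/8$. This changes probabilities by $O(T2^{-d})=o(1)$. Given $s$, the kept samples are now independent, identically distributed, and labeled exactly by $F_{s'}$. We therefore accept with probability at least $0.81-o(1)$.

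This is a distinguisher of size $(Tn)^{O(1)}$ with advantage above $1/4$, which proves the theorem. $\square$

**Corollary 6.** *Let $l=n$.*

1. *If LWE is $2^{d^{1/2+\eta}}$-hard for some $\eta\in(0,1/2)$, no polynomial-time learner achieves factor $2^{(\log n)^\eta}$ from examples.*
2. *If LWE is $2^{\Omega(d)}$-hard, no polynomial-time learner achieves factor $n^{o(1/\log\log n)}$ from examples, and any polylogarithmic factor requires time $n^{\Omega(\log n/(\log\log n)^2)}$.*

**Proof:** In part 1, $d=\Omega((\log n)^{2-\eta}/\Lambda)$ and $(2-\eta)(1/2+\eta)>1$. In part 2, $d=\omega(\log n)$ and $d=\Omega(\log^2n/\Lambda^2)$ respectively. $\square$

### 3.2 Polynomial Surrogate Algorithm

The sum of powers in [3, 13] works because $x^D$ is bounded on $[0,1]$ and large beyond it. Chebyshev polynomials grow faster just outside the interval, a fact that Klivans and Servedio [16] used to learn DNFs. We combine them with the modular surrogates (3). Define

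$$D=\Big\lceil\frac{\ln(4l)}{\ln(\sqrt\alpha+\sqrt{\alpha-1})}\Big\rceil.$$

This is $\Theta(1+\log l/\log\alpha)$ for $\alpha\ge2$, and $\Theta(\log l/\sqrt\gamma)$ for $\alpha=1+\gamma\le2$.

**Theorem 7.** *For every $\alpha>1$, Robust-Learn can be solved with factor $\alpha/(1-\kappa)$ in time $n^{O(D)}\mathrm{poly}(b,1/\epsilon,1/\delta)$. There is also an SQ learner with this time and cost.*

**Proof:** We apply Lemma 1 with $\rho=\sqrt\alpha$ and $\beta=\sqrt\alpha/\mu$. There are $O(1+b/\ln\alpha)=O(bD^2)$ thresholds. Fix one, say $t$, and let

$$G(X)=\sum_{i=1}^l\Big[1+T_D\Big(\frac{2\mu w_i(X)}t-1\Big)\Big],$$

where $T_D$ is the Chebyshev polynomial of degree $D$. Recall that $|T_D|\le1$ on $[-1,1]$. On $[1,\infty)$ it is increasing, with $T_D(x)\ge\frac12(x+\sqrt{x^2-1})^D$. In particular, every summand is nonnegative.

If $X$ is low, then by (3) all arguments lie in $[-1,1]$, so $G(X)\le2l$. If $X$ is high, some argument is at least $2\sqrt\alpha-1\ge\sqrt\alpha$, so $G(X)\ge2l+1$.

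Now $G$ has degree at most $D$ in the indicator vector of $X$. Low and high sets are therefore separated by a halfspace over at most $(n+1)^D$ monomials. Linear programming finds a halfspace consistent with the low and high examples, and the VC bound shows that it is a good separator.

In the SQ model, let $\epsilon'$ be the required error, and first estimate the total probability of low and high sets. If it is at most $\epsilon'$, any classifier will do. If it is $\Omega(\epsilon')$, queries to the conditional distribution can be simulated with tolerance reduced by a factor $O(1/\epsilon')$, and we run the SQ halfspace learner. $\square$

### 3.3 Iterated Linearization Algorithm with Value Queries

We now let the learner evaluate $F$ on sets of its choice during training. The output $\hat F$ makes no queries.

**Theorem 8.** *With examples and value queries, Robust-Learn can be solved with factor $400\ln(8l)/(1-\kappa)^3$ in time $\mathrm{poly}(n,l,b,1/\epsilon,1/\delta)$.*

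The task is to find many high examples that are explained by a single modular function. As in the majorization-minimization scheme of [13], we linearize at the current set, solve a linear problem, and move. The gains of $F$ are useful because they dominate the gains of whichever $f_i$ currently attains the maximum.

Put $\beta=200\ln(8l)/\mu^3$. Fix a threshold $t$, and rescale so that $t=1$. Call $j$ *heavy* if $F(j)>1$. A set containing a heavy element is not low, so the separator accepts it outright. Remove these elements, and the examples that contain them. We then have $0\le w_i(j)\le1$ for all remaining $j$.

Let $\mathcal N$ be the list of low examples. Let $\mathcal P$ be the nonempty list of high examples not yet accepted, and put $K=\lceil|\mathcal P|/l\rceil$. A *trial* from $S_0\in\mathcal P$ starts with a uniformly random subset $X^0$ of $S_0$. For $k=0,\dots,n-1$, it does the following.

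1. Query the gains $F(j|X^k)$, and form the modular function $g(S)=\sum_{j\in S}F(j|X^k)$.
2. Let $y$ be the average indicator vector of the $K$ members of $\mathcal P$ with the largest values of $g$.
3. Solve the linear program
$$\max\{\langle u,y\rangle:\ 0\le u\le1,\ \ u(S)\le1\text{ for all }S\in\mathcal N\}. \tag{7}$$
If its value is at least $2$, return an optimal $u$.
4. Otherwise draw at most one element, choosing $j$ with probability $y_j/n$. Add it to $X^k$ to obtain $X^{k+1}$.

As long as (7) has small value, every $w_i$ grows slowly in expectation. We show that $F$ nevertheless grows quickly. A smooth surrogate for the maximum shows that this cannot continue for long.

**Lemma 9.** *For some $S_0\in\mathcal P$, the trial returns a vector with probability at least $1/2$.*

**Proof:** *The starting set.* For each $i$, mark the $K-1$ members of $\mathcal P$ with the largest values of $w_i$. Since $l(K-1)<|\mathcal P|$, some member $S_0$ is unmarked. Thus

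$$\text{for every }i,\text{ at least }K\text{ members }S\text{ of }\mathcal P\text{ have }w_i(S)\ge w_i(S_0). \tag{8}$$

Let $B=W(S_0)\ge\beta$. Since $\sum_{j\in S_0}w_i(j)^2\le B$, Hoeffding's inequality [11] shows that

$$|w_i(X^0)-w_i(S_0)/2|\le\mu B/20\quad\text{for all }i, \tag{9}$$

except with probability $2l\exp(-\mu^2B/200)\le1/4$. Fix an $X^0$ satisfying (9). By (3), $F(X^0)\ge0.45\mu B$.

Let $Y^k$ be the set of elements drawn in the first $k$ iterations, so that $X^k=X^0\cup Y^k$. Both sets stay fixed once the trial returns.

*All functions grow slowly.* By (3), each $\mu w_i$ is feasible in (7). In an iteration that does not return, we therefore have $\langle w_i,y\rangle<2/\mu$ for all $i$. Consider the surrogate

$$\Psi(Y)=\sum_{i=1}^l e^{w_i(Y)}\ge e^{W(Y)}.$$

Since $e^x\le1+2x$ on $[0,1]$, an iteration multiplies $\Psi$ by at most $1+4/(\mu n)$ in conditional expectation. Hence $\mathbb E\Psi(Y^n)\le le^{4/\mu}$. Submodularity and Jensen's inequality now give

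$$\mathbb E[F(X^n)-F(X^0)]\le\mathbb E\,W(Y^n)\le\ln l+\frac4\mu\le A,\qquad\text{where } A=\frac{2\ln(8l)}\mu. \tag{10}$$

*The maximum grows quickly.* Call iteration $k$ *active* if it reaches step 4 and $W(Y^k)\le\mu B/20$. This is determined before the draw in step 4. In an active iteration, choose $i$ with $f_i(X^k)=F(X^k)$. Then

$$w_i(X^0)\ge w_i(X^k)-w_i(Y^k)\ge F(X^0)-0.05\mu B\ge0.4\mu B.$$

By (9), $w_i(S_0)\ge2w_i(X^0)-0.1\mu B$. Each of the sets $S$ supplied by (8) therefore satisfies

$$w_i(S\setminus X^k)\ge w_i(S_0)-w_i(X^0)-w_i(Y^k)\ge w_i(X^0)-0.15\mu B\ge\mu B/4.$$

For $j\notin X^k$, the choice of $i$ gives $F(j|X^k)\ge f_i(j|X^k)\ge\mu w_i(j)$. So at least $K$ members of $\mathcal P$ have $g(S)\ge\mu^2B/4$. The conditional expected increase of $F$ in this iteration is $\langle g,y\rangle/n\ge\mu^2B/(4n)$.

*Conclusion.* As $F$ never decreases, (10) bounds the expected number of active iterations by $4nA/(\mu^2B)$. If the trial fails to return, then either all $n$ iterations are active or $W(Y^n)>\mu B/20$. By Markov's inequality, this has probability at most

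$$\frac{4A}{\mu^2B}+\frac{20A}{\mu B}\le\frac{48\ln(8l)}{\mu^3B}<\frac14.$$

Adding the probability that (9) fails proves the lemma. $\square$

We now prove Theorem 8.

**Proof:** Apply Lemma 1 with $\rho=2$, which leaves $b+1$ thresholds. For each threshold, draw $M$ examples and proceed in rounds. A round runs trials from every $S_0\in\mathcal P$, repeating until a vector $u$ is returned. It then deletes from $\mathcal P$ every $S$ with $u(S)>1$.

The average of $u$ over the $K$ sets of step 2 is at least $2$, and $u(S)\le n$ always. So at least $K/n\ge|\mathcal P|/(nl)$ sets are deleted, and $\mathcal P$ is empty after at most $R=\lceil nl\ln M\rceil+1$ rounds. By Lemma 9, $O(\log(Rb/\delta))$ repetitions per round suffice for all rounds and thresholds, except with probability $\delta/2$.

The separator accepts $S$ if it contains a heavy element, or if $u(S)>1$ for some returned $u$. It accepts every high example. By the constraints of (7), it rejects every low example.

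The separator is a union of at most $R+1$ halfspaces, so it lies in a class of VC dimension $O(nR\log R)$. This depends only polylogarithmically on $M$. A polynomial $M$ therefore gives error at most $\epsilon/(b+1)$ at every threshold, except with probability $\delta/2$. Lemma 1 yields the factor $2\beta$. $\square$

### 3.4 Analysis of the Bounds for Various Factors

Consider modular $f_i$ with $l\le n^{O(1)}$. The lower bounds extend to this range by using only $n$ of the clauses.

For $\alpha\ge2$, Theorems 4 and 7 determine the SQ cost as $n^{\Theta(\log l/\log\alpha)}$ whenever $l\ge\alpha^{C'}$ for a suitable constant $C'$. For smaller $l$, the cost is polynomial. In particular, with $l=n$, every fixed factor $\alpha>1$ costs $n^{\Theta(\log n)}$, and polynomial cost is possible exactly for factors $n^{\Omega(1)}$.

For $\alpha=1+\gamma$, the two exponents differ only by $O(\log(2/\gamma))$ in the range of Theorem 4. The power $\gamma^{-1/2}$ therefore cannot be improved by SQ algorithms.

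For unrestricted algorithms, Corollary 6 gives the same quasi-polynomial behavior under exponential LWE, up to $(\log\log n)^2$ in the exponent. Under even the weaker assumption of that corollary, no polynomial-time learner can match Theorem 8 without value queries.

## 4 Conclusions

We determined the trade-off between time and accuracy for learning a maximum of polynomially many modular functions. From examples alone, polynomial surrogates for the maximum are essentially the best one can do, unconditionally for SQ algorithms and under LWE in general. With value queries, repeated linearization achieves a logarithmic factor in polynomial time. We have not removed the $\log(2/\gamma)$ gap for factors near one, or the $\log\log n$ losses under LWE. We also do not know whether value queries allow a constant factor in polynomial time.

## References

1. S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
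2. A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.
3. M.-F. Balcan, F. Constantin, S. Iwata and L. Wang. Learning valuation functions. *COLT*, 2012. arXiv:1108.5669.
4. M.-F. Balcan and N. Harvey. Learning submodular functions. *STOC*, 2011. arXiv:1008.2159.
5. A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
6. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
7. A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
8. L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *CCC*, 2018. arXiv:1802.02325.
9. J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *STOC*, 2004.
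10. V. D. Goppa. Codes on algebraic curves. *Soviet Math. Dokl.*, 1981. (The origin of the codes in Lemma 2.)
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
12. Y. Ihara. Some remarks on the number of rational points of algebraic curves over finite fields. *J. Fac. Sci. Univ. Tokyo*, 1981.
13. R. Iyer. Robust submodular minimization with applications to cooperative modeling. *ECAI*, 2020. arXiv:2001.09360.
14. R. Iyer, S. Jegelka and J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. *NIPS*, 2013. arXiv:1311.2110.
15. M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
16. A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *J. Comput. Syst. Sci.*, 2004.
17. A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 2009.
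18. S. Ramanujan. A proof of Bertrand's postulate. *J. Indian Math. Soc.*, 1919.
19. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
20. A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018. arXiv:1803.00904.
21. B. Szörényi. Characterizing statistical query learning: Simplified notions and proofs. *ALT*, 2009.
22. S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024. arXiv:2402.15995.
23. M. Tsfasman, S. Vlăduţ and T. Zink. Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound. *Math. Nachr.*, 1982.
24. G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
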